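# Optimizing Multivariate Performance Measures with the Fewest Separation Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector methods for multivariate performance measures are trained through a separation oracle. Cutting plane solvers reach accuracy $\epsilon$ after $O(\frac1{\lambda\epsilon})$ calls, where $\lambda$ is the regularization parameter. For two particular measures, smoothing lowers the iteration count to $O^*(\min\{B/\epsilon,(\lambda\epsilon)^{-1/2}\})$, where $B$ bounds the norm of the solution. We show that the optimal number of separation calls is
$$\Theta\Big(\min\big\{(B/\epsilon)^{1/2},\ (\lambda\epsilon)^{-1/3}\big\}\Big).$$
The upper bound holds for every convex Lipschitz loss that treats examples with the same label symmetrically, including the standard losses for the $F_1$-score, average precision and NDCG. The lower bound holds for randomized algorithms, already on contingency table losses. We also determine the dependence on the number of labels up to constant factors. In particular, the smoothing rate turns out to be the complexity of losses with no symmetry at all. The rate $(B/\epsilon)^{1/2}$ is attained in polynomial time, with one pass over the data per call and a master problem whose size is independent of the number of examples.

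## 1 Background and Introduction

Given examples $x_1,\dots,x_n\in\mathbb R^p$, stored as the rows of $X$, the support vector method of Joachims (2005) solves
$$\min_w\ J(w)=\frac\lambda2\|w\|^2+F(Xw).\tag{1}$$
For labels $y\in\{\pm1\}^n$ and a discrepancy $\Delta$ determined by the contingency table, the loss is
$$F(s)=\max_{z\in\{\pm1\}^n}\Big[\Delta(z,y)+\frac1n\sum_is_i(z_i-y_i)\Big].\tag{2}$$
A user supplies a performance measure by writing a *separation oracle*, which returns $F(s)$ and a subgradient. SVM-Perf and BMRM then find an $\epsilon$ accurate solution with $O(\frac1{\lambda\epsilon})$ calls (Joachims, 2006; Teo et al., 2010).

Zhang, Saha and Vishwanathan (2012) obtained a faster rate for the precision/recall break-even point (PRBEP) and ROCArea. They applied the smoothing technique of Nesterov (2005) and designed a special algorithm for each smoothed gradient. They left open the $F_1$-score and the matching losses used in ranking.

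Behind these cases lies a general question: how quickly can a multivariate measure be optimized when nothing but its separation oracle is available? We answer it using a property that all these measures share. Exchanging the scores of two examples with the same label does not change the loss.

### 1.1 Formulation and Results

Partition the examples into $K$ classes. Class $c$ has $n_c$ examples and weight $\pi_c>0$, with $\sum_c\pi_c=1$. Each example $i$ in class $c$ has weight $\mu_i=\pi_c/n_c$. We call $F:\mathbb R^n\to\mathbb R$ a *symmetric loss* if it is convex, is invariant under permutations within each class, and satisfies
$$|F(s)-F(s')|\le L\sum_i\mu_i|s_i-s_i'|.$$
The following are examples.

- **Contingency table losses.** Every loss (2), including those for PRBEP and $F_1$, is symmetric with $K=2$, $\mu_i=1/n$ and $L=2$.
- **Pairwise ranking losses.** The losses for ROCArea, average precision and binary NDCG (Joachims, 2005; Yue et al., 2007; Mohapatra et al., 2018) have the form $\max_z[\Delta(z)+\frac1{n_+n_-}\sum_{i,j}(z_{ij}-1)(s_i-s_j)]$. Here $z_{ij}=\pm1$ orders positive example $i$ against negative example $j$. We may take $K=2$, $\pi_c=1/2$ and $L=4$.
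- **Matching losses.** With position weights $d\in[0,1]^n$, the loss of Le and Smola (2007) can be normalized as $\max_\sigma[\Delta(\sigma,y)+\frac1n\sum_i(d_{\sigma(i)}-\bar d_i)s_i]$. Here $\bar d_i$ is the weight of document $i$ averaged over ideal rankings. The classes are the relevance grades, $\mu_i=1/n$ and $L=1$.

Assume $\|x_i\|\le R$, and that the minimizer of (1) satisfies $\|w^*\|\le B$. The algorithm knows the data, the classes, the weights and all parameters. It learns about $F$ only from the oracle. Set
$$\rho=\frac{LRB}{\epsilon},\qquad\kappa=\frac{L^2R^2}{\lambda\epsilon},\qquad M=\min\{\rho,\sqrt\kappa\}.$$
Since $\|w^*\|\le LR/\lambda$ always holds, we assume $B\le LR/\lambda$. We also assume $\rho\ge1$, as otherwise $w=0$ is $\epsilon$ accurate. Thus $1\le\rho\le\kappa$. Up to logarithms, $M$ is the iteration bound of smoothing.

**Theorem 1.** *Let*
$$T^*=\min\big\{K^{3/4}\rho^{1/2},\ K^{1/3}M^{2/3},\ M\big\}.$$

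*(a) For every training set and every symmetric loss, a deterministic algorithm finds an $\epsilon$ accurate solution of (1) with $O(T^*)$ oracle calls. Every call is at a point $Xw$ with $\|w\|\le B$.*

*(b) Let $K\ge2$, and let $T^*$ exceed a universal constant. There are a training set and a finite family of symmetric losses with oracles, all with $\|w^*\|\le B$, on which any randomized algorithm needs $\Omega(T^*)$ calls to succeed with probability $2/3$. This holds even if arbitrary score vectors may be queried. For $K=2$, the losses can be taken to be constant multiples of contingency table losses.*

Theorem 1 counts oracle calls only. The next result also bounds the work between calls, in the real arithmetic model.

**Theorem 2.** *A randomized algorithm finds an $\epsilon$ accurate solution with probability at least $0.9$ in $O(K^{3/4}\rho^{1/2})$ iterations. Each iteration uses one oracle call, one product $Xw$, and $O(n\log n)+p\cdot\mathrm{poly}(K,\rho)$ further operations.*

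For a bounded number of classes, the bounds compare as follows.

| Method | Losses | Oracle | Calls |
|---|---|---|---|
| SVM-Perf, BMRM | all | separation | $O(\kappa)$ |
| Zhang et al. (2012) | PRBEP, ROCArea | smoothed gradient | $O^*(\min\{\rho,\kappa^{1/2}\})$ |
| Theorem 2 | all symmetric | separation | $O(\rho^{1/2})$ |
| Theorem 1 | all symmetric | separation | $\Theta(\min\{\rho^{1/2},\kappa^{1/3}\})$ |

Note that $\rho^{1/2}\le M$ always. If $F\ge0$ and $F(0)\le1$, then $\|w^*\|\le\sqrt{2/\lambda}$, so Theorem 2 gives $O(\lambda^{-1/4}\epsilon^{-1/2})$ iterations with no further knowledge of $w^*$.

At the other extreme, singleton classes impose no symmetry, and $T^*=M$ once $K\ge M$. Some assumption beyond convexity and Lipschitz continuity is therefore necessary to improve on the smoothing rate.

### 1.2 Related Work

Zhang et al. (2010) proved lower bounds for cutting plane methods of the SVM-Perf type. Those bounds concern particular algorithms. Pillutla et al. (2018) accelerate structured prediction by replacing the separation oracle with a smoothed inference oracle. Mohapatra et al. (2018) reduce the cost of each separation call for ranking losses, which complements our bound on the number of calls. Karmarkar et al. (2026) solve matrix games, including hard margin SVMs, with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. There the loss is known and the data are behind the oracle, which reverses our model.

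Bullins et al. (2026) and Martínez-Rubio and Guzmán (2026) show that a mismatch between the geometry of the domain and that of the subgradients can improve nonsmooth rates, to as fast as $\tilde O(1/T)$ after $T$ calls. Sorting creates such a mismatch. It is a nonlinear change of variables, however, and for bounded $K$ it yields rates of order $T^{-2}$ and $\lambda^{-1}T^{-3}$.

Several of our ingredients are known. Representing symmetric convex objects by sorted vectors is classical (Kusuoka, 2001; Kim et al., 2022). Our scheme is a center of gravity method (see Bertsimas and Vempala, 2004) under a log-concave prior. Gilad-Bachrach et al. (2004) used the depth of such centroids for linear classifiers. Our two priors are a Laplace wavelet prior (see Agapiou and Wang, 2024) and Shtarkov's normalized maximum likelihood density (see Mourtada, 2023). The lower bound uses a representation in the style of Kashin (1977) and the bit revealing argument of Braun et al. (2017) and Garg et al. (2021).

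### 1.3 Notation and Paper Outline

Rescaling the data and the objective leaves $\rho$ and $\kappa$ unchanged. **From now on $L=R=1$**, so that $\lambda B\le1$. Let $W=\{w:\|w\|\le B\}$ and $\langle g,s\rangle_\mu=\sum_i\mu_ig_is_i$. Subgradients of $F$ are taken in this inner product, so they satisfy $\|g\|_\infty\le1$. All implicit constants are universal.

Section 2 turns (1) into a search for the sorted optimal scores. Section 3 designs priors for that search and proves Theorem 1(a). Section 4 proves Theorem 2, and Section 5 proves Theorem 1(b). The standard facts (F1)–(F6) are stated in Appendix A.

## 2 Reformulating the Risk in Sorted Scores

### 2.1 Profiles and Cuts

Let $\mathcal H=L_2[0,1)^K$, with inner product $\langle u,v\rangle=\sum_c\pi_c\int_0^1u_cv_c$. The *profile* $Q(s)\in\mathcal H$ of a score vector $s$ has one component per class. Component $c$ lists the scores of class $c$ in nonincreasing order on consecutive cells of length $1/n_c$. Write $q(w)=Q(Xw)$.

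Let $\mathcal G\subset\mathcal H$ consist of the elements whose components are nonincreasing with values in $[-1,1]$. Then $Q(g)\in\mathcal G$ for every subgradient $g$, and $q(w)\in B\mathcal G$ for every $w\in W$. The rearrangement inequality states that
$$\langle Q(g),Q(s)\rangle=\max_\sigma\langle g,\sigma s\rangle_\mu,\tag{3}$$
where $\sigma$ ranges over permutations within classes.

**Lemma 1.**

*(i) $\|Q(s)-Q(s')\|\le\|s-s'\|_\mu$.*

*(ii) For $h\in\mathcal G$, the function $w\mapsto\langle h,q(w)\rangle$ is convex and 1-Lipschitz.*

*(iii) If $g$ is a subgradient of $F$ at $s$, then $F(s')\ge F(s)+\langle Q(g),Q(s')-Q(s)\rangle$ for all $s'$.*

*Proof.* For (i), expand the squares and use (3) together with $\|Q(s)\|=\|s\|_\mu$.

For (ii), averaging $h$ over each cell does not change the function. So we may take $h=Q(g)$ with $\|g\|_\infty\le1$. By (3), the function is a maximum of 1-Lipschitz linear functions.

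For (iii), we have $F(s')=F(\sigma s')\ge F(s)+\langle g,\sigma s'-s\rangle_\mu$. Maximize over $\sigma$ and use $\langle g,s\rangle_\mu\le\langle Q(g),Q(s)\rangle$. ∎

We will search for $q(w^*)$. A guess $v\in\mathcal H$ need not be the profile of any weight vector, and need not even be monotone. We convert it into a query by the *master problem*
$$\min_{w\in W}\max_{h\in\mathcal G}\ \Phi_v(w,h),\qquad\Phi_v(w,h)=\frac\lambda2\|w\|^2+\langle h,q(w)-v\rangle.\tag{4}$$
This problem does not involve $F$. Call $(\bar w,\bar h)\in W\times\mathcal G$ a *$\delta$-saddle point* if $\Phi_v(\bar w,h)\le\Phi_v(w,\bar h)+\delta$ for all $(w,h)\in W\times\mathcal G$.

**Lemma 2.** *If $v$ is a step function, a $\delta$-saddle point can be found with $\lceil(2B/\delta)^2\rceil$ projected subgradient steps and no oracle calls.*

*Proof.* Each component of an element of $\mathcal G$ is a mixture of the functions $\chi_\tau=1_{[0,\tau)}-1_{[\tau,1)}$, $\tau\in[0,1]$. A maximizer of $\Phi_v(w,\cdot)$ is therefore found by scanning, in each class, the breakpoints of $q(w)-v$ and the two endpoints.

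Run projected online gradient descent from $0$ on the functions $\Phi_v(\cdot,h_i)$, where $h_i$ is such a maximizer at the current iterate $w_i$. These functions are convex and 2-Lipschitz on $W$. After $N$ steps the average regret is at most $2B/\sqrt N\le\delta$. The averages $\bar w$ and $\bar h$ then satisfy
$$\Phi_v(\bar w,h)\le\frac1N\sum_i\Phi_v(w_i,h_i)\le\Phi_v(w,\bar h)+\delta.\qquad∎$$

The next lemma shows that a poor query gives a *linear* cut separating $v$ from $q(w^*)$, even though $q$ is nonlinear.

**Lemma 3.** *Let $(\bar w,\bar h)$ be a $\delta$-saddle point of (4), and let $g$ be a subgradient of $F$ at $X\bar w$. Then*
$$J(\bar w)-J(w^*)\le\langle Q(g)-\bar h,\ v-q(w^*)\rangle+\delta.$$

*Proof.* The inequality $\Phi_v(\bar w,Q(g))\le\Phi_v(w^*,\bar h)+\delta$ reads
$$\frac\lambda2\|\bar w\|^2-\frac\lambda2\|w^*\|^2\le\langle Q(g),v-q(\bar w)\rangle-\langle\bar h,v-q(w^*)\rangle+\delta.$$
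Lemma 1(iii) gives $F(X\bar w)-F(Xw^*)\le\langle Q(g),q(\bar w)-q(w^*)\rangle$. Add the two inequalities. ∎

### 2.2 Haar Coordinates

Let $D=\lceil\log_2(16\rho)\rceil$. Let $V\subset\mathcal H$ be the subspace of functions that are constant on dyadic intervals of length $2^{-D}$, and let $\Pi$ be the orthogonal projection onto $V$. Then $\dim V\le32K\rho$. Put $v^*=\Pi q(w^*)$.

For $h\in\mathcal G$, the oscillations of $h_c$ on disjoint intervals sum to at most 2. Hence $\int|h_c-(\Pi h)_c|\le2^{1-D}$, and
$$|\langle h-\Pi h,q(w^*)\rangle|\le2^{1-D}B\le\epsilon/8.\tag{5}$$

We use the orthonormal Haar basis of $V$. For $0\le j<D$, let $u_{cj}$ be the block of coefficients of $u$ that belong to class $c$ and to intervals of length $2^{-j}$. We include the constant function in block $(c,0)$. Each block has dimension at most $d_j=2^{j+1}$. We claim that
$$\|h_{cj}\|_1\le\omega_{cj}:=\sqrt{\pi_c2^{-j}}\qquad\text{for all }h\in\mathcal G.\tag{6}$$
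For $j\ge1$, the coefficient on an interval has magnitude at most $\omega_{cj}/2$ times the oscillation of $h_c$ there. Summing over intervals gives (6). For $j=0$, let $a$ and $b$ be the averages of $h_c$ on the two halves of $[0,1)$. The block has $\ell_1$ norm $\sqrt{\pi_c}\,(|a+b|+|a-b|)/2\le\sqrt{\pi_c}$.

### 2.3 The Cutting Plane Scheme

Call a point *deep* for a distribution if every closed halfspace containing it has probability at least $1/3$. By (F1), the centroid of a log-concave distribution is deep.

**Algorithm 1.** The input is a log-concave probability density $\nu$ on $V$ and an integer $T\ge1$. Set $C_1=V$. For $t=1,\dots,T$:

1. Choose a point $v_t$ that is deep for $\nu$ conditioned on $C_t$.
2. Find an $\epsilon/4$-saddle point $(w_t,h_t)$ of (4) with $v=v_t$.
3. Call the oracle at $Xw_t$ to obtain $J(w_t)$ and a subgradient $g_t$.
4. Set $a_t=\Pi(Q(g_t)-h_t)$ and $C_{t+1}=C_t\cap\{v:\langle a_t,v-v_t\rangle\le0\}$.

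Return the $w_t$ with the smallest objective value.

Lemma 3 and (5) give
$$J(w_t)-J(w^*)\le\langle a_t,v_t-v^*\rangle+\epsilon/2.\tag{7}$$
By (6), every normal $a_t$ lies in
$$\mathcal A=\{a\in V:\|a_{cj}\|_2\le2\omega_{cj}\text{ for all }c,j\}.$$

We say that $\nu$ has *cost $\Gamma$ at margin $\gamma$* if there is a random vector $\xi\in V$, distributed as a mixture of centered Gaussians with density $\varphi$, such that
$$\mathbb E\langle a,\xi\rangle^2\le\gamma^2/5\quad\text{for all }a\in\mathcal A,\qquad\nu(v)\ge e^{-\Gamma}\varphi(v-v^*)\quad\text{for all }v\in V.\tag{8}$$

**Lemma 4.** *If $\nu$ has cost $\Gamma$ at margin $\gamma\ge\epsilon/2$, and $T\ge5\Gamma$, then Algorithm 1 returns a $2\gamma$ accurate solution.*

*Proof.* Suppose it does not, and fix the resulting sequence of cuts. By (7), $\langle a_t,v_t-v^*\rangle>\gamma$ for every $t$. In particular $a_t\ne0$, so depth gives $\nu(C_{T+1})\le(2/3)^T$. Also, $v^*+\xi\in C_{T+1}$ whenever $|\langle a_t,\xi\rangle|\le\gamma$ for all $t$.

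Let $Z$ be standard normal and $x>0$. Comparing a square with its inscribed disc gives
$$\mathbb P(|Z|\le x)^2\ge1-e^{-x^2/2}\ge e^{-2/x^2}.$$
The last step uses $1-e^{-y}\ge y/(1+y)\ge e^{-1/y}$.

Condition on the mixing variable of $\xi$, and let $s_t^2$ be the conditional variance of $\langle a_t,\xi\rangle$. Šidák's inequality (F2), followed by Jensen's inequality, gives
$$\mathbb P\big(|\langle a_t,\xi\rangle|\le\gamma\text{ for all }t\big)\ge\mathbb E\exp\Big(-\sum_ts_t^2/\gamma^2\Big)\ge e^{-T/5}.$$
Hence $(2/3)^T\ge e^{-\Gamma-T/5}\ge e^{-2T/5}$. This is impossible because $\ln(3/2)>2/5$. ∎

The proof asks the noise to survive only the $T$ cuts that were actually made. This is why a variance bound for each separate normal suffices.

## 3 Designing the Prior

Both priors spend most of their variance budget near one resolution $N>0$. Given $N$, put
$$z_j=2^j/N,\qquad\alpha_j=\min\{z_j,1/z_j\}^{1/4}.$$
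Uniformly in $N$,
$$\sum_j\alpha_j^2\le7,\qquad\sum_jz_j\ln\big(1+17z_j^{-\beta}/\alpha_j\big)=O(1)\quad\text{for }\beta\in\{3/2,2\}.\tag{9}$$
The first sum is at most $2/(1-2^{-1/2})$. In the second, the terms are $O(z_j^{1/2})$ when $z_j\le1$ and $O(z_j^{-1/4})$ when $z_j\ge1$.

### 3.1 A Laplace Prior

The first prior uses only that $q(w^*)$ is bounded and monotone.

**Lemma 5.** *An explicit product of Laplace densities has cost $O(K^{3/4}\rho^{1/2})$ at margin $\gamma=\epsilon/2$.*

*Proof.* Take $N=\rho^{1/2}K^{-1/4}$. Let the coordinates of $\xi$ be independent. In block $(c,j)$, give them the density $(2b_{cj})^{-1}e^{-|x|/b_{cj}}$, where
$$b_{cj}=\frac{\gamma\alpha_j}{17\sqrt K\,\omega_{cj}}.$$
A Laplace variable of scale $b$ has the law of $b\sqrt{2E}\,Z$, where $E$ is standard exponential and independent of $Z$. So $\xi$ is a Gaussian mixture. For $a\in\mathcal A$,
$$\mathbb E\langle a,\xi\rangle^2\le\sum_{c,j}8b_{cj}^2\omega_{cj}^2\le\tfrac{56}{289}\gamma^2\le\gamma^2/5.$$

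Let $\nu$ be the centered product Laplace density with the larger scales $(1+y_{cj})b_{cj}$, where
$$y_{cj}=\frac{B\omega_{cj}}{d_jb_{cj}}=\frac{17\rho\sqrt K\,\pi_c}{4^j\alpha_j}.$$
By (6), $\|v^*_{cj}\|_1\le B\omega_{cj}$. By the triangle inequality, block $(c,j)$ contributes to $\ln(\varphi(v-v^*)/\nu(v))$ at most
$$d_j\ln(1+y_{cj})+\frac{B\omega_{cj}}{(1+y_{cj})b_{cj}}=d_j\Big[\ln(1+y_{cj})+\frac{y_{cj}}{1+y_{cj}}\Big]\le2d_j\ln(1+y_{cj}).$$
The average of $y_{cj}$ over the $K$ classes is $17z_j^{-2}/\alpha_j$. By concavity of the logarithm and (9), the cost is at most
$$4KN\sum_jz_j\ln(1+17z_j^{-2}/\alpha_j)=O(KN)=O(K^{3/4}\rho^{1/2}).\qquad∎$$

### 3.2 A Gaussian Prior

Strong convexity will confine $w^*$ to a small ball. The profiles of such a ball form a nonconvex set, because the order of the examples varies over the ball. We control this set through its Gaussian width, which sorting cannot increase and taking the convex hull does not change.

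Define $\psi(x)=\min\{K^{1/3}x^{2/3},x\}$.

**Lemma 6.** *Suppose a point $\hat w$ with $\|\hat w-w^*\|\le r$ is known. For every $\gamma>0$, there is a log-concave prior, determined by known quantities, with cost $O(\psi(r/\gamma))$ at margin $\gamma$.*

*Proof.* Let $V_j$ be the sum of the blocks $(c,j)$ over all classes, so that $\dim V_j\le Kd_j$. Let $S_j$ be the convex hull of the projection of $\{q(w):\|w-\hat w\|\le r\}$ onto $V_j$.

By Lemma 1(i), the projections of $q(w)$ and $q(w')$ are within $\|X(w-w')\|_\mu$ of each other. By (F3), with independent standard normal $Z_i$,
$$\mathrm{width}(S_j)\le\mathbb E\sup_{\|u\|\le r}\sum_i\sqrt{\mu_i}\,Z_i\langle x_i,u\rangle\le r\Big(\sum_i\mu_i\|x_i\|^2\Big)^{1/2}\le r.\tag{10}$$

Put $x=r/\gamma$ and $N=\max\{1,(x/K)^{2/3}\}$. Let $\xi$ have independent centered Gaussian coordinates, with standard deviation $b_j=\gamma2^{j/2}\alpha_j/12$ on $V_j$. Since $\sum_c\omega_{cj}^2=2^{-j}$, every $a\in\mathcal A$ satisfies
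$$\mathbb E\langle a,\xi\rangle^2\le4\sum_jb_j^22^{-j}\le\tfrac{28}{144}\gamma^2\le\gamma^2/5.$$

Set $y_j=r/(Kd_jb_j)$ and $\bar b_j=(1+y_j)b_j$. Let $\phi_b$ denote the density of $\mathcal N(0,b^2I)$ on $V_j$. Take $\nu=\prod_j\nu_j$, where
$$\nu_j(v)\propto\max_{u\in S_j}\phi_{\bar b_j}(v-u).$$
This density is log-concave because the squared distance to $S_j$ is convex. By (F4) and (10), its normalizing integral is at most $e^{r/\bar b_j}$.

The projection of $v^*$ lies in $S_j$, and $\phi_{\bar b_j}\ge(1+y_j)^{-Kd_j}\phi_{b_j}$. So the cost is at most
$$\sum_j\big[Kd_j\ln(1+y_j)+r/\bar b_j\big]\le\sum_j2Kd_j\ln(1+y_j).$$

If $x\ge K$, then $y_j=6z_j^{-3/2}/\alpha_j$, and (9) bounds the cost by $O(KN)=O(K^{1/3}x^{2/3})$. If $x<K$, then $N=1$ and the cost is at most $\sum_j2r/b_j=24x\sum_j2^{-j/4}=O(x)$. ∎

### 3.3 Proof of Theorem 1(a)

Use centroids in step 1, so that the algorithm is deterministic. Lemmas 4 and 5 give the bound $O(K^{3/4}\rho^{1/2})$. It remains to achieve $O(\psi(M))$, since we can then run whichever procedure has the smaller bound.

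We work in stages $i=0,1,\dots$, with
$$r_i=2^{-i}B,\qquad\epsilon_i=\max\{\epsilon,\lambda r_i^2/8\}.$$
Stage $i$ starts from a point within $r_i$ of $w^*$; for stage 0 this is the origin. It runs Algorithm 1 with the prior of Lemma 6 at margin $\epsilon_i/2$, and so obtains an $\epsilon_i$ accurate point. If $\epsilon_i=\epsilon$, we stop. Otherwise strong convexity places that point within $\sqrt{2\epsilon_i/\lambda}=r_{i+1}$ of $w^*$, and we continue.

Stage $i$ uses $O(1+\psi(\varrho_i))$ calls, where
$$\varrho_i=\frac{2r_i}{\epsilon_i}=\min\Big\{\frac{2r_i}\epsilon,\frac{16}{\lambda r_i}\Big\}\le\min\{2\rho,\sqrt{32\kappa}\}\le6M.$$
In all stages but the last, $\varrho_i=16/(\lambda r_i)$. This is at least 16 and doubles from one such stage to the next. Since $\psi(x/2)\le2^{-2/3}\psi(x)$, these stages cost $O(\psi(M))$ in total. The last stage also costs $O(\psi(M))$. ∎

## 4 Computing the Iterates Efficiently

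We prove Theorem 2 by implementing Algorithm 1 with the Laplace prior. Step 3 needs one product $Xw_t$ and one oracle call. Step 4 sorts $g_t$ and averages over dyadic intervals. We show that steps 1 and 2 can be carried out at a cost independent of $n$.

### 4.1 The Master Problem

Once, at the start, draw $m$ examples with replacement from each class. Let $\hat q(w)$ be the profile of their scores.

**Lemma 7.** $\ \mathbb E\sup_{w\in W,\,h\in\mathcal G}|\langle h,\hat q(w)-q(w)\rangle|\le24B/\sqrt m$.

*Proof.* Since $h_c$ is a mixture of the functions $\chi_\tau$, every $f$ satisfies $|\int h_cf|\le3\sup_\tau|\int_0^\tau f|$. The usual variational formula for a sum of largest entries gives
$$\int_0^\tau q(w)_c=\min_{|t|\le B}\Big[\tau t+\frac1{n_c}\sum_{i\text{ in class }c}(\langle w,x_i\rangle-t)_+\Big],$$
and the same formula holds for the sample.

The error in class $c$ is thus at most three times the largest deviation between the sample mean and the class mean of $(\langle w,x\rangle-t)_+$, over $w\in W$ and $|t|\le B$. The affine functions $\langle w,x\rangle-t$ have Rademacher average at most $2B/\sqrt m$. By (F5), the expected largest deviation is at most $8B/\sqrt m$. Now average over the classes with weights $\pi_c$. ∎

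Take $m$ to be a large constant multiple of $\rho^2$. By Markov's inequality, the supremum in Lemma 7 is at most $\epsilon/16$ with probability at least $0.95$. On this event, for every $v$, an $\epsilon/8$-saddle point of the sampled problem is an $\epsilon/4$-saddle point of (4). Lemma 2 finds one in $O(\rho^2)$ steps on $O(K\rho^2)$ examples, at cost $p\cdot\mathrm{poly}(K,\rho)$.

### 4.2 The Deep Point

We average random samples, as in Bertsimas and Vempala (2004). Let $d=\dim V$, and rescale the coordinates so that $\nu(v)=2^{-d}e^{-\|v\|_1}$. If all earlier points were deep, then $\nu(C_t)\ge3^{-t}$.

Restricting to the cube $[-\Lambda,\Lambda]^d$ changes the conditional law by at most $3^tde^{-\Lambda}$ in total variation. A polynomially large $\Lambda$ makes this exponentially small. The resulting polytope has volume at least $3^{-t}$ and lies in the cube. It therefore contains a ball of radius $\exp(-\mathrm{poly}(d,T))$, and the ellipsoid method finds such a ball. By (F6), we can sample from the conditional law in polynomial time, to any inverse polynomial error in total variation.

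Measure distances in the norm that makes the conditional law isotropic. The mean of $m'$ independent exact samples has expected squared distance $d/m'$ from the centroid. For a suitable $m'=O(dT)$, it is within $1/30$ of the centroid except with probability $1/(40T)$. By (F1), every closed halfspace containing it then has probability at least $1/e-1/30>1/3$.

Choose the total variation errors of all samples to sum to at most $1/40$. The overall failure probability is then at most $1/20+1/40+1/40=1/10$. Both $d$ and $T$ are polynomial in $K$ and $\rho$, so Theorem 2 follows from Lemmas 4 and 5. ∎

## 5 A Matching Lower Bound

We now prove Theorem 1(b). One feature will spread the scores apart and so fix their order near the optimum. Small perturbations of those scores will encode $\Omega(T^*)$ hidden bits.

### 5.1 Parameters

Let $\bar T=T^*/10^4\ge1$, and set
$$K'=\min\{K-1,\lfloor\bar T\rfloor\},\qquad k=\lfloor\bar T/K'\rfloor,\qquad m=\max\{1,\lfloor K'/100\rfloor\}.$$
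Then $mk\ge\bar T/400$. Moreover,
$$10^4k^2\sqrt{K'}\le\rho,\qquad10^4k^{3/2}K'\le M.\tag{11}$$
If $K'=\lfloor\bar T\rfloor$, then $k=1$ and (11) follows from $T^*\le M\le\rho$. Otherwise $K'=K-1\ge K/2$, and (11) follows from
$$k^2\sqrt{K'}\le\bar T^2(K/2)^{-3/2},\qquad k^{3/2}K'\le\bar T^{3/2}(K/2)^{-1/2},$$
using the first two terms in the definition of $T^*$.

**Lemma 8.** *There is a matrix $H\in\{\pm1\}^{m\times K'}$ such that every $b\in\mathbb R^m$ equals $Hu/K'$ for some $u$ with $\|u\|_\infty\le2\|b\|_2$.*

*Proof.* For $m=1$, take a row of ones. Otherwise $m\le K'/100$, and we choose independent uniform sign columns $H_c$. For a unit vector $a$, Khintchine's inequality (Szarek, 1976) gives $\mathbb E|\langle H_c,a\rangle|\ge2^{-1/2}$. By (F5),
$$\mathbb E\min_{\|a\|_2=1}\frac{\|H^\top a\|_1}{K'}\ge2^{-1/2}-2\sqrt{m/K'}>\frac12.$$
So for some $H$, the support function of the convex set $\frac1{K'}H[-1,1]^{K'}$ dominates that of the Euclidean ball of radius $1/2$. The set therefore contains that ball. ∎

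### 5.2 The Data and the Losses

Write $w=(w_0,u)$, where $u=(u_{cj})\in\mathbb R^{K'\times k}$. Denote the coordinate vectors by $e_0$ and $e_{cj}$.

There are $K'$ *active* classes, each with $3k$ examples and weight $1/(2K')$. Put $\beta_i=1-i/(3k)$. Example $i$ of active class $c$ is
$$x_{ci}=\tfrac13\big(\beta_ie_0+\eta_ie_{c,\lceil i/3\rceil}\big),\qquad(\eta_1,\eta_2,\dots)=(1,-2,1,\,1,-2,1,\dots).$$
There is also a *reference group* of $K-K'$ copies of $-e_0/3$, with equal weights summing to $1/2$. Counting each copy as its own class gives exactly $K$ classes. Every example has norm at most one.

For the scores $s$ of one group, let $\mathrm{top}_\tau(s)$ be the integral over $[0,\tau]$ of their nonincreasing step function on $[0,1)$. This function is convex and permutation invariant, and it is 1-Lipschitz in the mean absolute value norm.

For $l\le m$, $j\le k$ and $\zeta=\pm1$, define a *piece*
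$$f_{lj}^\zeta(s)=\frac1{2K'}\sum_{c=1}^{K'}\mathrm{top}_{b_c/(3k)}(s_c)+\frac12\,\mathrm{top}_\tau(s_{\rm ref}).$$
Here $b_c=3j-2$ if $\zeta H_{lc}=1$, and $b_c=3j-1$ otherwise. The remaining parameter is
$$\tau=\frac{\lambda B}2+\frac1{3kK'}\sum_c\sum_{i\le b_c}\beta_i.$$
Both terms of $\tau$ lie in $[0,1/2]$. For $\theta\in\{\pm1\}^{m\times k}$, let
$$F_\theta(s)=\max_{l,j,\zeta}\big[f_{lj}^\zeta(s)-2\epsilon\zeta\theta_{lj}\big].$$
This is a symmetric loss with $L=1$.

**Lemma 9.** *For every $\theta$, the minimizer satisfies $\|w^*\|\le B$, and any $\epsilon$ accurate solution determines $\theta$.*

*Proof.* The sum of the $b_c$ largest scores in class $c$ is at least the sum of its first $b_c$ scores. That sum equals $\frac13(w_0\sum_{i\le b_c}\beta_i+\zeta H_{lc}u_{cj})$. The reference group contributes $-\tau w_0/6$ to the piece. Put
$$\bar w_0=B/12,\qquad\ell_{lj}(u)=\frac1{18kK'}\sum_cH_{lc}u_{cj}.$$
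Then $f_{lj}^\zeta(Xw)\ge\zeta\ell_{lj}(u)-\lambda\bar w_0w_0$, and hence
$$J(w)+\frac\lambda2\bar w_0^2\ \ge\ \frac\lambda2\|w-\bar w_0e_0\|^2+\max_{l,j}|\ell_{lj}(u)-2\epsilon\theta_{lj}|.\tag{12}$$
Equality holds if $\|u\|_\infty\le w_0/(9k)$, because the scores of each active class are then already sorted.

By Lemma 8, there is $\bar u$ with $\ell_{lj}(\bar u)=2\epsilon\theta_{lj}$ for all $l,j$, and with $\|\bar u\|_\infty\le72\epsilon k\sqrt{K'}$. By (11),
$$\|\bar u\|_\infty\le\frac{\bar w_0}{9k},\qquad\|\bar u\|_2\le72\epsilon k^{3/2}K'\le\frac{\epsilon M}2.$$
At $(\bar w_0,\bar u)$, the left side of (12) therefore equals $\frac\lambda2\|\bar u\|_2^2\le\epsilon/8$.

Applying (12) to $w^*$ gives $\|w^*-\bar w_0e_0\|\le\|\bar u\|_2\le B/2$, so $\|w^*\|\le B$. Applying it to an $\epsilon$ accurate solution gives $|\ell_{lj}(u)-2\epsilon\theta_{lj}|\le9\epsilon/8$. Thus $\theta_{lj}=\operatorname{sign}\ell_{lj}(u)$. ∎

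### 5.3 Information per Call

On a query $s$, the oracle scans the pieces in decreasing order of $f_{lj}^\zeta(s)$, breaking ties by a fixed rule. It reads $\theta_{lj}$ for each scanned piece, and stops at the first piece with $\zeta\theta_{lj}=-1$. That piece has offset $+2\epsilon$, so no later piece can exceed it. The oracle returns the value and a fixed subgradient of the first scanned piece that attains the maximum. This is a valid answer, and it depends only on $s$ and the bits read.

Draw $\theta$ uniformly, fix the algorithm's random seed, and reveal to the algorithm every bit that is read. Unread bits remain independent and uniform. Each newly read bit ends the scan with probability $1/2$, so $T$ calls read at most $2T$ distinct bits in expectation.

If at least two bits remain unread, Lemma 9 bounds the conditional success probability by $1/4$. By Markov's inequality, the overall success probability is at most
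$$\frac14+\frac{2T}{mk-1}.$$
Success with probability $2/3$ therefore requires $T\ge(mk-1)/5=\Omega(T^*)$.

### 5.4 Contingency Table Based Loss

Let $K=2$, so that $K'=m=1$. By decreasing $B$ by a factor of at most two, we may assume that $\lambda B$ is rational. Then every fraction appearing in a piece is rational. Replicate the examples until both groups have the same size $n/2$ and every such fraction is a whole number of examples.

Label the active class negative. Label the reference group positive, and negate its features. With $b$ false negatives and $c$ false positives, (2) becomes
$$\max_{b,c}\big[\Delta(b,c)+\mathrm{top}_{2b/n}(-s_+)+\mathrm{top}_{2c/n}(s_-)\big].$$
Distinct pieces correspond to distinct tables $(b,c)$. Set $\Delta=-4\epsilon\zeta\theta_{1j}$ on these tables, and set $\Delta=-\infty$ on all others, as PRBEP does for its excluded tables. The resulting loss is $2F_\theta$, up to the sign change on the reference scores. This completes the proof of Theorem 1. ∎

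## 6 Conclusion and Discussion

Theorem 1 determines the separation complexity of symmetric multivariate losses up to universal constants, jointly in the accuracy, the regularization, the solution norm and the number of classes. For a bounded number of classes, symmetry alone gives a better rate than smoothing. It covers the $F_1$-score and matching losses without any measure-specific construction.

The Laplace argument needs only a known convex Lipschitz regularizer and bounded scores. For example, take a permutation invariant convex function that is 1-Lipschitz for $\frac1n\|\cdot\|_1$. The same proof minimizes it over any known compact convex subset of $[-1,1]^n$ with $O(\epsilon^{-1/2})$ calls, whatever the value of $n$.

The results have three limits. We do not know how to sample from the prior of Lemma 6 efficiently, so attaining the $\kappa^{1/3}$ rate in polynomial time remains open. The polynomial overhead in Theorem 2 is large, and we make no claim about practical speed. Finally, the lower bound is a black-box statement, and it does not restrict algorithms that exploit an explicit formula for one particular measure.

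## A Standard Facts

**(F1)** For a log-concave density, every closed halfspace containing the centroid has probability at least $1/e$. Marginals of log-concave densities are log-concave. A one-dimensional log-concave density of variance one is bounded by one. See Lovász and Vempala (2007).

**(F2)** If $Y_1,\dots,Y_T$ are jointly Gaussian and centered, then $\mathbb P(|Y_t|\le\gamma\text{ for all }t)\ge\prod_t\mathbb P(|Y_t|\le\gamma)$ (Šidák, 1967).

**(F3)** Write $\mathrm{width}(S)=\mathbb E\sup_{u\in S}\langle Z,u\rangle$, where $Z$ is a standard Gaussian vector. If centered Gaussian processes satisfy $\mathbb E(Y_a-Y_b)^2\le\mathbb E(Y'_a-Y'_b)^2$ for all $a,b$, then $\mathbb E\sup_aY_a\le\mathbb E\sup_aY'_a$. This is the Sudakov–Fernique inequality; see Vershynin (2018).

**(F4)** For a nonempty compact convex set $S$, $\int\max_{u\in S}\phi_b(v-u)\,dv\le\exp(\mathrm{width}(S)/b)$. This is McMullen's (1991) bound on the Wills functional; see Mourtada (2023) for the Gaussian form.

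**(F5)** Let $y_1,\dots,y_m$ be i.i.d., and let $\mathcal R=\mathbb E\sup_{f\in\mathcal F}|\frac1m\sum_i\varepsilon_if(y_i)|$, where the $\varepsilon_i$ are independent signs. Let $\phi$ be 1-Lipschitz with $\phi(0)=0$, and put $E_f=\mathbb E\phi(f(y_1))-\frac1m\sum_i\phi(f(y_i))$. Symmetrization and contraction give $\mathbb E\sup_fE_f\le2\mathcal R$ and $\mathbb E\sup_f|E_f|\le4\mathcal R$ (Ledoux and Talagrand, 1991).

**(F6)** Consider a convex body in $\mathbb R^d$, given by a membership oracle and lying between known balls of radii $r_0$ and $r_1$. Suppose a log-concave function on it can be evaluated, and its logarithm varies by at most $A$. One can sample from the normalized density to total variation error $\eta$ in time polynomial in $d$, $A$, $\log(r_1/r_0)$ and $1/\eta$ (see Lovász and Vempala, 2007).
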